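\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Likelihood ratio tests for exponentially many groupings in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dette and D\"ornemann proved a central limit theorem for the likelihood ratio test of independence when $p$ normal variables are divided into many groups in one prescribed way. We show that the normal approximation holds jointly for $M$ different groupings, uniformly over all rectangles in $\R^M$, provided that $\log M=o(p/\log p)$. The dimension may grow at any rate below the sample size. The numbers and sizes of the groups are arbitrary, as long as no group exceeds a fixed fraction of the variables. The range of $M$ is optimal up to the factor $\log p$, because the approximation can fail if $\log M$ is of order $p$. We also derive the asymptotic distribution of the likelihood ratio maximized over all divisions into many groups of equal size.
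\end{abstract}

Keywords: likelihood ratio test, high-dimensional inference, simultaneous inference

AMS subject classification: 62H15, 62H10, 60F05

\section{Introduction}

The likelihood ratio test of Wilks (1935) is the classical tool for deciding whether several groups of jointly normal variables are independent. Its chi-square calibration breaks down if the dimension $p$ is comparable to the sample size $n$, and normal approximations have been developed to replace it. Jiang and Yang (2013) and Jiang and Qi (2015) treated a fixed number of groups. Dette and D\"ornemann (2020, Theorem 2.1) and Qi et al.\ (2019) let this number increase, and Hu and Qi (2022) found all possible null limits for normal data. Non-normal data were considered by D\"ornemann (2022) and Bao et al.\ (2022) [see also Li et al.\ (2026) and Zhao (2026) for groups of size one].

All these results concern a single grouping, which has to be specified in advance. In practice there are often many candidates. Consider, for example, variables ordered along a chromosome, which are to be cut into $q$ independent segments. This can be done in $\binom{p-1}{q-1}$ ways, and a limit theorem for each fixed segmentation says nothing about one selected from the data.

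In the present paper we show that the central limit theorem holds simultaneously for $M=\exp\{o(p/\log p)\}$ groupings, with an explicit covariance and an error bound (Theorem \ref{thm1}). The theorem of Dette and D\"ornemann is contained in the case $M=1$. We also show that the statement is false for $M=e^{\gamma p}$, however small $\gamma>0$ may be (Theorem \ref{thm2}), and we describe the effect of searching through all groupings with equal group sizes (Theorem \ref{thm3}).

The closest work on joint laws that we know of is that of Dumitriu and Paquette (2014) and Li et al.\ (2018), who treat a fixed number of spectral statistics of dependent sample covariance matrices. For a sum of $r$ independent vectors in $\R^M$, normal approximation over rectangles requires in general $\log^3M=o(r)$ [see Chernozhukov et al.\ (2026) and the references therein]. Wilks' statistic is not such a sum, but it involves about $p^2$ correlations, and the analogy would suggest a barrier at $\log M\approx p^{2/3}$. We get past this order by using the structure of set partitions.

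The proof starts from known devices: Stein kernels controlled by second derivatives [Chatterjee (2009)], and interpolation of a smoothed maximum [Chatterjee (2005), Nourdin et al.\ (2014)]. The usual next step is to bound the largest entry of the error in the Stein kernel, which is too wasteful here. We bound weighted averages of the entries instead, using a variant of Maurey's sampling argument [Pisier (1981)], and control the weights by a second integration by parts.

\section{Testing for independence with many groupings}

Let $X_1,\dots,X_n$ be independent $\mathcal N(\mu,\Sigma)$ vectors, where $\Sigma\in\R^{p\times p}$ is positive definite and $2\le p<n$. A grouping is a partition $\pi$ of $\{1,\dots,p\}$ into blocks. The corresponding hypothesis is
\[
H_\pi:\ \Sigma_{ab}=0\ \text{ whenever $a$ and $b$ lie in different blocks of $\pi$}.
\]
Its likelihood ratio is $V_\pi^{n/2}$, where
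\[
V_\pi=\frac{\det\hat\Sigma}{\prod_{B\in\pi}\det\hat\Sigma_B},\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n(X_i-\overline X)(X_i-\overline X)^\top,
\]
and $\hat\Sigma_B$ is the principal submatrix indexed by $B$. Let $\psi_i$ be the polygamma function of order $i$, and put $A_i(s)=\sum_{j=1}^s\psi_i((n-j)/2)$. Under $H_\pi$ the mean and variance of $\log V_\pi$ are
\[
s_\pi=A_0(p)-\sum_{B\in\pi}A_0(|B|),\qquad
\sigma_\pi^2=A_1(p)-\sum_{B\in\pi}A_1(|B|).
\]
Write $\pi\wedge\rho$ for the coarsest common refinement of $\pi$ and $\rho$. In Section \ref{sec41} we construct a centered normal vector $(G_\pi)$, indexed by all partitions, with
\begin{equation}\label{cov}
\Cov(G_\pi,G_\rho)=\sigma_\pi^2+\sigma_\rho^2-\sigma_{\pi\wedge\rho}^2 .
\end{equation}
For a family $\cP=\cP_n$ of $M$ partitions define
\[
d_n(\cP)=\sup_{\mathcal R}\Big|\PP\big((\log V_\pi-s_\pi)_{\pi\in\cP}\in\mathcal R\big)-\PP\big((G_\pi)_{\pi\in\cP}\in\mathcal R\big)\Big|,
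\]
where the supremum is taken over all products $\mathcal R$ of $M$ intervals. The following theorem is our main result. It is proved in Section \ref{sec43}.

\begin{theorem}\label{thm1}
Fix $c\in(0,1)$ and assume that $H_\pi$ holds for all $\pi\in\cP$. Let $p_{\max}<p$ be the largest block size occurring in $\cP$, and put
\[
\delta_n=\frac{p\,\log p\,\log(pM)}{(p-p_{\max})^2}.
\]
\begin{itemize}
\item[(a)] If $p\le c(n-1)$, then $d_n(\cP)\le C\delta_n^{1/4}$, where $C$ depends only on $c$.
\item[(b)] If $p_{\max}\le c(n-1)$ and $\delta_n\to0$, then $d_n(\cP)\to0$.
\end{itemize}
In particular, $d_n(\cP)\to0$ whenever
\begin{equation}\label{range}
p\to\infty,\qquad p<n,\qquad p_{\max}\le cp,\qquad \log M=o(p/\log p).
\end{equation}
\end{theorem}

The next result shows that $\log M=o(p)$ is necessary for a statement covering all families.

\begin{theorem}\label{thm2}
Let $\Sigma$ be diagonal, $p\to\infty$ and $p\le c(n-1)$. Fix $\gamma\in(0,1/2]$ and put $r=\lfloor\gamma p\rfloor$. Let $\cP$ consist of the $2^r$ partitions whose blocks are singletons or pairs from the list $\{1,2\},\dots,\{2r-1,2r\}$. Then $\liminf_{n\to\infty} d_n(\cP)>0$.
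\end{theorem}

\begin{remark}{\rm ~
\begin{itemize}
\item[(a)] Dette and D\"ornemann (2020) consider one partition with block sizes $p_i$, where $p_i/n\to\lambda_i>0$ and $p/n\to\sum_{i=1}^\infty\lambda_i<1$. Then $p-p_{\max}$ is of order $p$, so Theorem \ref{thm1} applies with $M=1$. Their centering and variance are the expansions of $s_\pi$ and $\sigma_\pi^2$ up to $o(1)$ which they compute in their Section 4.2.
\item[(b)] Let $\cP$ be a family of candidates satisfying \eqref{range}, and let $\Sigma$ be arbitrary. Denote by $u_\alpha$ the $\alpha$-quantile of $\min_{\pi\in\cP}G_\pi/\sigma_\pi$, and reject $H_\pi$ if
\[
\log V_\pi<s_\pi+\sigma_\pi u_\alpha .
\]
By Theorem \ref{thm1}, applied to the true hypotheses in $\cP$, the probability of at least one false rejection is at most $\alpha+o(1)$. It tends to $\alpha$ if all hypotheses are true. Thus $\pi\in\cP$ may be chosen after seeing the data. This covers all segmentations into $q=o(p/\log^2p)$ segments of length at most $cp$.
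\item[(c)] We do not know whether the factor $\log p$ in \eqref{range} can be removed, and we do not claim that the exponent $1/4$ is optimal. For a single partition in which one block contains almost all variables, Hu and Qi (2022) cover cases that Theorem \ref{thm1} does not.
\end{itemize}}
\end{remark}

\section{Many unknown groups}

Suppose that only the number $q$ and the common size $k=p/q$ of the groups are specified. The likelihood ratio for the hypothesis that $H_\pi$ holds for some such partition is $\hat V^{n/2}$, where $\hat V=\max_\pi V_\pi$. The maximum involves $q^{p+o(p)}$ partitions, which is beyond the range \eqref{range}. All of them have the same values $s_n=s_\pi$ and $\sigma_n=\sigma_\pi$.

\begin{theorem}\label{thm3}
If $\Sigma$ is diagonal, $p<n$, $q\to\infty$ and $k/\log^2p\to\infty$, then
\[
\frac{\log\hat V-\E\log\hat V}{\sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,1),
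\qquad
\E\log\hat V=s_n+(1+o(1))\,\frac pn\sqrt{2k\log q}.
\]
\end{theorem}

\begin{remark}{\rm
The search leaves the limit law and its scale unchanged, but moves the center. For $p\le c(n-1)$ the shift is of the order of $\sqrt{k\log q}$ standard deviations. The theorem identifies only its leading term, which is not claimed to be accurate enough for centering.}
\end{remark}

\section{Proofs}

Put $N=n-1$, $\ell=\log p$ and $m=\log(pM)$. Constants $C$ depend only on $c$. A partition is \emph{admissible} if its blocks have at most $cN$ elements. The partitions into singletons and into one block are denoted by $\mathbf 0$ and $\mathbf 1$.

We write $\|\cdot\|_r$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius (or Euclidean) norm and $\|\cdot\|_\infty$ is the operator norm. Let $J_\pi(a,b)$ be $1$ if $a,b$ lie in the same block of $\pi$, and $0$ otherwise. Define
\[
D_{\pi\rho}(a,b)=|J_\pi(a,b)-J_\rho(a,b)|,\qquad W_\pi=J_\pi\circ W,
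\]
where $\circ$ is the entrywise product. The map $W\mapsto W_\pi$ is an average of conjugations by diagonal sign matrices, so it contracts all Schatten norms.

We use three standard facts. First, the expected maximum of $M$ centered normal variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log M}$. Second, let $Z,Z'$ be independent standard normal arrays and $Z_t=tZ+\sqrt{1-t^2}Z'$. For smooth Lipschitz functions $f,g$,
\begin{equation}\label{stein}
\Cov(f,g)=\E\,\Gamma(f,g),\qquad
\Gamma(f,g)(Z)=\int_0^1\E\big[\langle\nabla f(Z),\nabla g(Z_t)\rangle\,\big|\,Z\big]\,dt
\end{equation}
[see Chatterjee (2009)]. Third, for an integrable, locally Lipschitz function $Y$ of $Z$ and $u\ge2$,
\begin{equation}\label{pisier}
(\E|Y-\E Y|^u)^{1/u}\le C\sqrt u\,(\E\|\nabla Y\|_2^u)^{1/u}
\end{equation}
[Pisier (1986)]. Define the Hilbertian seminorm $[Y]=(\E\|\nabla Y\|_2^2)^{1/2}$. If the Hessian of $Y$ has operator norm at most $T$, we may apply \eqref{pisier} to both $Y$ and $\|\nabla Y\|_2$, as in Adamczak and Wolff (2015). Markov's inequality then gives
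\begin{equation}\label{bern}
\PP\big(|Y-\E Y|>C([Y]\sqrt u+Tu)\big)\le e^{-u},\qquad u\ge2 .
\end{equation}

\subsection{A comparison theorem}\label{sec41}

Under $H_\pi$ the matrix $\Sigma^{-1/2}$ is block diagonal for $\pi$, so multiplying the data by it does not change $V_\pi$. We may therefore replace $\hat\Sigma$, for all $\pi\in\cP$ at once, by $W=Z^\top Z/N$, where $Z$ is a standard normal $N\times p$ matrix. With
\[
L(S)=\log\det W_S,\qquad L(\emptyset)=0,\qquad K_\pi=N\sum_{B\in\pi}L(B),
\]
we have $N\log V_\pi=K_{\mathbf 1}-K_\pi$.

Gram--Schmidt orthogonalization of the columns shows that $L(S)$ is a sum of independent variables $\log(\chi^2_{n-j}/N)$, $1\le j\le|S|$. This gives the formulas for $s_\pi$ and $\sigma_\pi^2$. It also shows that $L(S)-L(S\cap T)$ is independent of the columns indexed by $T$. Consequently
\[
\xi_A=\sum_{T\subset A}(-1)^{|A\setminus T|}\big(L(T)-\E L(T)\big)
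\]
has conditional mean zero given all columns but the $a$th, for each $a\in A$. So the $\xi_A$ are uncorrelated, and $L(S)-\E L(S)=\sum_{A\subset S}\xi_A$ is the Hoeffding decomposition.

Put $v_{|A|}=\Var\xi_A$, take independent standard normal variables $g_A$, independent of $Z$, and define
\[
K^G_\pi=N\sum_{B\in\pi}\sum_{A\subset B}\sqrt{v_{|A|}}\,g_A,\qquad G_\pi=(K^G_{\mathbf 1}-K^G_\pi)/N.
\]
Then $K^G$ and $K$ have the same covariances. Formula \eqref{cov} holds because a set lies in a block of $\pi\wedge\rho$ exactly if it lies in a block of $\pi$ and in a block of $\rho$. The variable $\xi_{\{a,b\}}$ is the centered logarithm of a Beta$((N-1)/2,1/2)$ variable. Hence $v_2=\psi_1((N-1)/2)-\psi_1(N/2)$, and
\begin{equation}\label{theta}
\vartheta:=N\sqrt{v_2}\ge\sqrt2,\qquad \vartheta\to\sqrt2\quad(N\to\infty),
\end{equation}
since $|\psi_2(x)|\ge x^{-2}$ and $|\psi_2(x)|\sim x^{-2}$.

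All three theorems rest on the following result.

\begin{theorem}\label{comp}
Let $\pi_0$ and all $\pi\in\cP$ be admissible. Put $F_\pi=K_\pi-K_{\pi_0}-\E(K_\pi-K_{\pi_0})$ and $F^G_\pi=K^G_\pi-K^G_{\pi_0}$. Let $\phi\in C^2(\R^2)$ have first partial derivatives in $[0,a_1]$ and second partial derivatives in $[-a_2,a_2]$. For $x,y\in\R^{\cP}$ define
\[
H(z)=\phi\Big(\max_{\pi\in\cP}(z_\pi-y_\pi),\ \max_{\pi\in\cP}(x_\pi-z_\pi)\Big).
\]
Then
\[
|\E H(F)-\E H(F^G)|\le Ca_1\sqrt\ell\,(\sqrt{pm}+m)+Ca_2\,(p\sqrt m+m).
\]
\end{theorem}

If $\phi$ is a coordinate function, the term indexed by $\pi_0$ drops out. Thus, for either sign,
\begin{equation}\label{emax}
\Big|\E\max_{\pi\in\cP}\big(x_\pi\pm(K_\pi-\E K_\pi)\big)-\E\max_{\pi\in\cP}(x_\pi\pm K^G_\pi)\Big|\le C\sqrt\ell\,(\sqrt{pm}+m).
\end{equation}

\subsection{Proof of Theorem \ref{comp}}

\paragraph{Step 1: Regularization.}
Let $\Omega$ be the set of $Z$ with $\|Z\|_\infty\le3\sqrt N$ and $\lambda_{\min}(W_S)\ge\kappa^2$ for all $1\le|S|\le cN$. If only the second condition fails, then $\|Zv\|_2\le4\kappa\sqrt N$ for some $S$ and some $v$ in a $\kappa$-net of the unit sphere of $\R^S$. For a fixed unit vector this has probability at most $(4\sqrt e\,\kappa)^N$. So for small $\kappa=\kappa(c)$,
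\[
\PP(\Omega^c)\le e^{-N/2}+2^N(3/\kappa)^{cN}(4\sqrt e\,\kappa)^N\le2e^{-N/2}.
\]
Choose $\chi_1,\chi_2\in C_c^\infty(\R)$ with $\chi_1(x)=x^2$ on $[-4,4]$ and $\chi_2=\log$ near $[\kappa^2,9]$. Let $\Psi$ be the lower right $p\times p$ block of
\[
\chi_1\Big(N^{-1/2}\begin{pmatrix}0&Z\\ Z^\top&0\end{pmatrix}\Big),
\]
and define
\[
\tilde L(S)=N\tr\chi_2(\Psi_S),\qquad
\tilde K_\pi=\sum_{B\in\pi}\tilde L(B)=N\tr\chi_2(\Psi_\pi),\qquad
f_{\pi\rho}=\tilde K_\pi-\tilde K_\rho .
\]
In a neighborhood of $\Omega$ we have $\Psi=W$, and $\tilde K_\pi=K_\pi$ for all admissible $\pi$. Moreover $|\tilde K_\pi|\le CN^2$, and $\log\det W\le K_\pi/N\le\tr W$ by Fischer's inequality and $\log x\le x$. These bounds have fourth moments polynomial in $N$, whence
\begin{equation}\label{reg}
\E\max_{\pi\text{ admissible}}|K_\pi-\tilde K_\pi|^2\le Ce^{-N/8}.
\end{equation}
In particular, the covariances of $K$ and $\tilde K$ differ by at most $C$.

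For $\chi\in C_c^\infty$ and symmetric $A$, write $\chi(A)=\int\hat\chi(t)e^{itA}dt$. Duhamel's formula and H\"older's inequality bound the $\|\cdot\|_r$-norm of the $j$th derivative of this map in symmetric directions $U_1,\dots,U_j$ by $C_{\chi,j}\prod_i\|U_i\|_{r_i}$, where $1/r=\sum_i1/r_i\le1$. The chain rule yields
\[
|\nabla^j\tilde K_\pi(U_1,\dots,U_j)|\le CN^{1-j/2}\prod_i\|U_i\|_{r_i}\qquad\Big(j\le3,\ \sum_i1/r_i=1\Big).
\]
Thus, for all $Z$,
\begin{equation}\label{der}
\begin{gathered}
\|\nabla\tilde K_\pi\|_\infty\le C\sqrt N,\qquad
|\nabla^2\tilde K_\pi(U,U)|\le C\|U\|_2^2,\\
|\nabla^3\tilde K_\pi(U,U,U')|\le CN^{-1/2}\|U\|_2^2\|U'\|_\infty .
\end{gathered}
\end{equation}
Let $f$ and $g$ be signed sums of at most four functions $\tilde K_\pi$. The second derivative of $\langle\nabla f(Z),\nabla g(Z_t)\rangle$ with respect to $Z$ in the direction $U$ is
\[
\nabla^3f(U,U,\nabla g)+2t\langle\nabla^2f\,U,\nabla^2g\,U\rangle+t^2\nabla^3g(U,U,\nabla f).
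\]
Therefore \eqref{der} implies that
\begin{equation}\label{hess}
\text{the Hessian of $\Gamma(f,g)$ has operator norm at most $C$.}
\end{equation}

\paragraph{Step 2: Averages of Stein kernels.}
It is essential in the next lemma that the sum on the right stands inside the norm.

\begin{lemma}\label{lem1}
For admissible $\pi,\rho_j,\tau,\tau'$ and weights $\nu_j\ge0$,
\[
\Big[\Gamma\Big(\sum_j\nu_jf_{\pi\rho_j},f_{\tau\tau'}\Big)\Big]\le C\Big\|\sum_j\nu_jD_{\pi\rho_j}\Big\|_2+C\sum_j\nu_j .
\]
\end{lemma}

\begin{proof}
Assume $\sum_j\nu_j=1$. Write $f=\sum_j\nu_jf_{\pi\rho_j}$, $g=f_{\tau\tau'}$ and $\bar D=\sum_j\nu_jD_{\pi\rho_j}$. Regard $\Theta=\langle\nabla f(Z),\nabla g(Z_t)\rangle$ as a function of the pair $(Z,Z_t)$. By Jensen's inequality it suffices to prove $\E\|\nabla\Theta\|_2^2\le C\|\bar D\|_2^2+C$ uniformly in $t$. Since $\|\nabla\Theta\|_2\le CN$ by \eqref{der}, we may restrict the expectation to $(Z,Z_t)\in\Omega^2$. On this set put
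\[
R=W_\pi^{-1},\quad R_j=W_{\rho_j}^{-1},\quad E_j=R-R_j,\quad \bar E=\sum_j\nu_jE_j,\quad Q=Z^\top\nabla g(Z_t)/N.
\]
These matrices have operator norms at most $C$. Also $\nabla f(Z)=2Z\bar E$ and $\Theta=2N\tr(\bar EQ)$.

By \eqref{der}, differentiating $Q$ in either argument contributes at most $C\sqrt N\|\bar E\|_2$ to $\|\nabla\Theta\|_2$. Now move $Z$ in a direction of Frobenius norm one, and denote derivatives by a dot. Then $\|\dot W\|_2\le6/\sqrt N$ and $\dot E_j=R_j\dot W_{\rho_j}R_j-R\dot W_\pi R$, so that
\[
\tr(\dot E_jQ)=\tr\big((\dot W_{\rho_j}-\dot W_\pi)R_jQR_j\big)+\tr\big(\dot W_\pi(E_jQE_j-RQE_j-E_jQR)\big).
\]
With $\Delta_j=W_{\rho_j}-W_\pi$ we have $E_j=R\Delta_jR_j=R_j\Delta_jR$, and hence
\[
E_j=R\Delta_jR-R\Delta_jR_j\Delta_jR,\qquad E_jQE_j=R\Delta_j(R_jQR_j)\Delta_jR .
\]
H\"older's inequality with exponents $(4,\infty,4)$, applied to the block row $(\sqrt{\nu_j}\Delta_j)_j$, gives $\|\sum_j\nu_j\Delta_jU_j\Delta_j\|_2\le\max_j\|U_j\|_\infty\|\sum_j\nu_j\Delta_j^2\|_2$ for any matrices $U_j$. As $R$ and $Q$ do not depend on $j$, we conclude that on $\Omega^2$
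\begin{equation}\label{three}
\frac{\|\nabla\Theta\|_2}{C\sqrt N}\le
\Big\|\sum_j\nu_j(J_{\rho_j}-J_\pi)\circ(R_jQR_j)\Big\|_2+\Big\|\sum_j\nu_j\Delta_j\Big\|_2+\Big\|\sum_j\nu_j\Delta_j^2\Big\|_2 .
\end{equation}
We show that each term has second moment at most $C\|\bar D\|_2^2/N$ on $\Omega^2$. Note that $\bar D$ has zero diagonal.

For $a\ne b$, the entry $(R_jQR_j)_{ab}$ is a $C/\sqrt N$-Lipschitz function on $\Omega^2$, by the resolvent identity and \eqref{der}. It changes sign if the $a$th columns of both arguments are negated, and this operation preserves $\Omega^2$ and the law of $(Z,Z_t)$. Extend the entry to the whole space with the same Lipschitz constant, and take the odd part under this operation. The result is a centered extension, whose second moment is at most $C/N$ by \eqref{pisier}. Minkowski's inequality in each entry now bounds the first term in \eqref{three}. The bound for the second term follows from $\E W_{ab}^2=1/N$.

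The $(a,b)$ entry in the third term is $\sum_{i\ne a,b}\gamma_{abi}W_{ai}W_{ib}$, with deterministic coefficients satisfying $\gamma_{abi}^2\le\bar D_{ai}\bar D_{ib}$. For $a=b$ its second moment is at most $CN^{-2}(\sum_i\bar D_{ai})^2$. For $a\ne b$ we use $\E W_{ai}^2W_{ib}^2\le CN^{-2}$ and $\E W_{ai}W_{ib}W_{ai'}W_{i'b}=N^{-3}$ for $i\ne i'$. Since $p\le N$, the second moment is at most $CN^{-2}\sum_i\bar D_{ai}\bar D_{ib}$. The sum over all $a,b$ is at most
\[
CN^{-2}\sum_i\Big(\sum_a\bar D_{ai}\Big)^2\le CpN^{-2}\|\bar D\|_2^2\le C\|\bar D\|_2^2/N .\qedhere
\]
\end{proof}

\paragraph{Step 3: Uniformity in the weights.}
The weights that arise in the interpolation depend on $Z$. We therefore need a bound that holds for all weights at once.

\begin{lemma}\label{lem2}
Let $Y_j$ be finitely many centered functions of $Z$ with Hessians bounded by $C$ in operator norm. Let $b_j,e_j>0$ satisfy $[Y_j]\le b_j$ and $\sum_j\exp(-e_j)\le1/2$, and let $u\ge\max(2,\max_je_j)$. With probability at least $1-e^{-u}$, all weights $\nu_j\ge0$ satisfy
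\[
\Big|\sum_j\nu_jY_j\Big|\le C\Big\{\sqrt u\,\Big[\sum_j\nu_jY_j\Big]+\sum_j\nu_jb_j\sqrt{e_j}+u\sum_j\nu_j\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\theta_j=\sqrt{e_j}/b_j$. For nonnegative integers $(n_j)$ put
\[
Y^*=\sum_jn_j\theta_jY_j,\qquad T=\sum_jn_j\theta_j,\qquad S=\sum_jn_je_j .
\]
The sum of $e^{-S}$ over all $(n_j)\neq0$ is at most $\sum_{r\ge1}2^{-r}=1$. By \eqref{bern}, with probability at least $1-e^{-u}$,
\begin{equation}\label{sample}
|Y^*|\le C\big\{[Y^*]\sqrt{u+S}+T(u+S)\big\}\qquad\text{for all }(n_j).
\end{equation}
Fix $Z$ in this event and weights $\nu\ne0$. Put $Y=\sum_j\nu_jY_j$ and $\lambda=u/\sum_j\nu_jb_j\sqrt{e_j}$. Let the $n_j$ be independent Poisson variables with means $\lambda\nu_j/\theta_j$, and write $\E^*$ for expectation over them. Then
\begin{gather*}
\E^*Y^*=\lambda Y,\qquad \E^*S=u,\qquad \E^*[Y^*]^2\le\lambda^2[Y]^2+u,\\
\E^*T(u+S)=2\lambda u\sum_j\nu_j+\lambda\sum_j\nu_je_j\le3\lambda u\sum_j\nu_j .
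\end{gather*}
Apply $\E^*$ to \eqref{sample}, use the Cauchy--Schwarz inequality, and divide by $\lambda$.
\end{proof}

For $\pi,\rho\in\cP$ let $Y_{\pi\rho}=\Gamma(f_{\pi\rho},f_{\pi\pi_0})-\E\Gamma(f_{\pi\rho},f_{\pi\pi_0})$. Define $\omega_\pi(a,b)=|B|^{-1/2}$ if $a,b\in B\in\pi$, and $\omega_\pi(a,b)=0$ otherwise. Then $\|\omega_\pi\|_2=\sqrt p$.

\begin{lemma}\label{lem3}
There is a variable $u^*=u^*(Z)\geq 1$ with $\E u^*\le Cm$ such that, for all $\pi\in\cP$ and all nonnegative weights $(\nu_\rho)_{\rho\in\cP}$,
\[
\Big|\sum_\rho\nu_\rho Y_{\pi\rho}\Big|\le C\Big\{\sqrt{u^*}\,\Big\|\sum_\rho\nu_\rho D_{\pi\rho}\Big\|_2+\sqrt\ell\sum_\rho\nu_\rho\langle\omega_\pi+\omega_\rho,D_{\pi\rho}\rangle+\ell u^*\sum_\rho\nu_\rho\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $\pi$. Given $\rho$, call the blocks of $\tau=\pi\wedge\rho$ \emph{cells}. In each block $B$ of $\pi$ or $\rho$ choose a largest cell, and let $r(B)$ be the number of elements of $B$ outside it. The number of ordered pairs in $B$ that lie in different cells is between $|B|r(B)$ and $2|B|r(B)$. Put
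\[
I(B)=\tilde L(B)-\sum_{\text{cells }S\subset B}\tilde L(S),
\]
which vanishes if $r(B)=0$. For integers $0\le l\le\log_2p$ define
\[
f^l=\sum_{\substack{B\in\pi\\2^l\le|B|<2^{l+1}}}I(B)-\sum_{\substack{B\in\rho\\2^l\le|B|<2^{l+1}}}I(B),
\qquad
k_l=\sum_{\substack{B\in\pi\cup\rho\\|B|\ge2^{l-1}}}r(B).
\]
Then $f_{\pi\rho}=\sum_lf^l$, and $f^l=0$ if $k_l=0$. Summing a geometric series gives
\begin{equation}\label{scales}
\sum_l2^{l/2}k_l\le C\sum_{B\in\pi\cup\rho}r(B)\sqrt{|B|}\le C\langle\omega_\pi+\omega_\rho,D_{\pi\rho}\rangle .
\end{equation}
Each of the two sums in $f^l$ has the form $f_{\tau'\tau}$, where $\tau'$ consists of the blocks in that sum and the remaining cells. This partition is admissible and $\|D_{\tau'\tau}\|_2^2\le2^{l+2}k_l$. So Lemma \ref{lem1} yields
\begin{equation}\label{piece}
[\Gamma(f^l,f_{\pi\pi_0})]\le C\sqrt{2^lk_l}.
\end{equation}

Next we count the functions $f^l$ as $\rho$ varies. Given $\pi$ and $l$, the function $f^l$ is determined by the following two lists.
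\begin{itemize}
\item[(i)] For each $B\in\pi$ with $|B|\ge2^{l-1}$ and $r(B)\ge1$, list all cells but the chosen one. This determines all cells in all blocks of $\pi$ of size at least $2^{l-1}$.
\item[(ii)] Describe each $B\in\rho$ with $2^l\le|B|<2^{l+1}$ and $r(B)\ge1$. If $r(B)\ge|B|/2$, list its elements. Otherwise its largest cell has more than $2^{l-1}$ elements, so it is one of the cells determined by (i). Name that cell by one element, and list the $r(B)$ elements outside it.
\end{itemize}
The lists contain at most $2k_l$ elements of $\{1,\dots,p\}$ and $O(k_l)$ separators. Hence, for each $k\ge1$, there are at most $p^{Ck}$ distinct triples $(l,k_l,f^l)$ with $k_l=k$. There are also at most $pM$ triples altogether.

Let $j$ run over the distinct triples $(l,k,f)$ with $k\ge1$, and let $Y_j$ be the centered version of $\Gamma(f,f_{\pi\pi_0})$. Put
\[
b_j=C\sqrt{2^lk},\qquad e_j=\min\{C_0k\ell,\ \log(4pM)\}.
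\]
For large $C_0$ we have $\sum_j\exp(-e_j)\le1/2$. By \eqref{hess} and \eqref{piece}, Lemma \ref{lem2} applies for every $u\ge2\log(4pM)$. Give each triple the total weight of the $\rho$ that produce it. Then $\sum_j\nu_jY_j=\sum_\rho\nu_\rho Y_{\pi\rho}$ and $\sum_j\nu_j\le C\ell\sum_\rho\nu_\rho$. Bound the first term in Lemma \ref{lem2} by Lemma \ref{lem1}, and the second by \eqref{scales}.

A union bound over $\pi$ shows that the asserted inequalities hold with $u$ in place of $u^*$, with probability at least $1-Me^{-u}$. Take $u^*$ to be the smallest integer $u\ge2\log(4pM)$ for which they hold.
\end{proof}

\paragraph{Step 4: Interpolation.}
Let $\beta=\ell^{-1/2}$. Obtain $H_\beta$ from $H$ by replacing each $\max_\pi(\cdot)$ by $\beta^{-1}\log\sum_\pi\exp(\beta\,\cdot)$. Then $|H-H_\beta|\le2a_1m/\beta$. By \eqref{reg} we may also replace $F_\pi$ by $\tilde F_\pi=f_{\pi\pi_0}-\E f_{\pi\pi_0}$, at a cost of $Ca_1$.

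Put $\zeta_t=\sqrt t\,\tilde F+\sqrt{1-t}\,F^G$. For $0<t<1$, \eqref{stein} and Gaussian integration by parts give
\[
\frac d{dt}\E H_\beta(\zeta_t)=\frac12\sum_{\pi,\rho}\E\big[\partial_{\pi}\partial_\rho H_\beta(\zeta_t)\,\Xi_{\rho\pi}\big],
\qquad
\Xi_{\rho\pi}=\Gamma(\tilde F_\rho,\tilde F_\pi)-\Cov(F_\rho,F_\pi).
\]
Here $|\E\Xi_{\rho\pi}|\le C$ by Step 1. Lemma \ref{lem1}, \eqref{hess} and \eqref{bern} therefore imply
\[
\E\max_{\pi,\rho}|\Xi_{\rho\pi}|\le C(p\sqrt m+m).
\]
Each smoothed maximum has gradient $\pm w$, where $w$ is a probability vector, and Hessian $\beta(\operatorname{diag}(w)-ww^\top)$. So the terms with second derivatives of $\phi$ contribute at most $Ca_2(p\sqrt m+m)$. The two remaining terms, one for each maximum, have the form
\begin{equation}\label{main}
\beta\sum_{\pi,\rho}\E\big[\phi'w_\pi w_\rho(\Xi_{\pi\pi}-\Xi_{\rho\pi})\big]
=\beta\sum_{\pi,\rho}\E\big[\phi'w_\pi w_\rho Y_{\pi\rho}\big]+O(a_1\beta),
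\end{equation}
where $\phi'\in[0,a_1]$ is a partial derivative of $\phi$.

Let $\E_G$ denote expectation given $Z$, and put $\mu_{\pi\rho}=\beta\E_G[w_\pi w_\rho]$. These weights are symmetric and sum to $\beta$. Integration by parts in $g_{\{a,b\}}$ gives
\[
\E_G[g_{\{a,b\}}w_\pi]=\pm\vartheta\sqrt{1-t}\,\sum_\rho\mu_{\pi\rho}\big(J_\pi(a,b)-J_\rho(a,b)\big).
\]
For fixed $\pi,a,b$ there is no cancellation in this sum: its terms are nonnegative if $J_\pi(a,b)=1$ and nonpositive otherwise. Its absolute value is therefore $\sum_\rho\mu_{\pi\rho}D_{\pi\rho}(a,b)$. Write $g=(g_{\{a,b\}})_{a<b}$, and let $\eta_\pi$ be a unit vector in the direction of $\E_G[gw_\pi]$. The $\eta_\pi$ depend only on $Z$, so
\[
\sum_\pi\|\E_G[gw_\pi]\|_2=\E_G\sum_\pi w_\pi\langle\eta_\pi,g\rangle\le\E_G\max_\pi\langle\eta_\pi,g\rangle\le\sqrt{2m}.
\]
Together with \eqref{theta} this proves
\begin{equation}\label{key}
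\sum_\pi\Big\|\sum_\rho\mu_{\pi\rho}D_{\pi\rho}\Big\|_2\le\sqrt{\frac{2m}{1-t}} .
\end{equation}
By the symmetry of $\mu$ and $\|\omega_\pi\|_2=\sqrt p$, it follows that
\begin{equation}\label{key2}
\sum_{\pi,\rho}\mu_{\pi\rho}\langle\omega_\pi+\omega_\rho,D_{\pi\rho}\rangle\le2\sqrt{\frac{2pm}{1-t}} .
\end{equation}
For each $\pi$ apply Lemma \ref{lem3} with $\nu_\rho=\beta\E_G[\phi'w_\pi w_\rho]\in[0,a_1\mu_{\pi\rho}]$. Its right-hand side is increasing in the weights. By \eqref{key} and \eqref{key2}, the absolute value of \eqref{main} is at most
\[
Ca_1\Big\{\frac{m+\sqrt{\ell pm}}{\sqrt{1-t}}+\beta\ell m\Big\}.
\]
Integrating over $t$ and adding the smoothing error $Ca_1m/\beta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm1}}\label{sec43}

It suffices to consider bounded closed rectangles. Put $h=p-p_{\max}$.

(a) We may assume $\delta_n\le1$, so that $m\le Cp$. The partition $\pi_0=\mathbf 1$ is admissible, and for this choice $F_\pi=-N(\log V_\pi-s_\pi)$ and $F^G_\pi=-NG_\pi$. The rectangle $\{x\le z\le y\}$ is the set on which both maxima in the definition of $H$ are nonpositive.

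Every $\pi\in\cP$ separates at least $ph/2$ unordered pairs. Hence, by \eqref{theta}, the standard normal variable $\bar g=\binom p2^{-1/2}\sum_{a<b}g_{\{a,b\}}$ satisfies $\Cov(F^G_\pi,\bar g)\le-h$ for all $\pi\in\cP$. Condition on the part of $F^G$ that is independent of $\bar g$. Each of the two maxima, evaluated at $F^G$, is then a monotone function of $\bar g$ with slope at least $h$ in absolute value. So it lies in $[-\varepsilon h,\varepsilon h]$ with probability at most $\varepsilon$.

Take $\phi(u,v)=-\chi(u/(\varepsilon h))\,\chi(v/(\varepsilon h))$, where the smooth function $\chi$ decreases from $1$ to $0$, once on $[0,1]$ and once on $[-1,0]$. The two resulting functions $-H$ enclose the indicator of the rectangle. Theorem \ref{comp} gives
\[
d_n(\cP)\le C\Big\{\varepsilon+\frac{\sqrt{\ell pm}}{\varepsilon h}+\frac{p\sqrt m}{\varepsilon^2h^2}\Big\}
\le C\Big\{\varepsilon+\frac{\delta_n^{1/2}}\varepsilon+\frac{\delta_n}{\varepsilon^2}\Big\},
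\]
and we choose $\varepsilon=\delta_n^{1/4}$.

(b) By part (a) and a subsequence argument we may assume $p/N\to1$. Write $K^\circ_\pi=K_\pi-\E K_\pi$. The event that $(N(\log V_\pi-s_\pi))_{\pi\in\cP}$ lies between $x$ and $y$ is
\begin{equation}\label{event}
\max_{\pi\in\cP}(x_\pi+K^\circ_\pi)\le K^\circ_{\mathbf 1}\le\min_{\pi\in\cP}(y_\pi+K^\circ_\pi).
\end{equation}
By \eqref{pisier}, \eqref{reg} and \eqref{der}, both extremes have variance $O(N^2)$, and so has each $K_\pi$ with $\pi\in\cP$. By \eqref{pisier} the same is then true of the extremes formed with $K^G$. Since $\delta_n\to0$ implies $\ell m=o(p)$, \eqref{emax} shows that corresponding means differ by $o(N)$. These bounds are uniform in $x$ and $y$.

On the other hand $\Var K_{\mathbf 1}=N^2A_1(p)$, and $A_1(p)\to\infty$. The fourth central moment of $\log\chi_j^2$ is $O(j^{-2})$, so $K^\circ_{\mathbf 1}/(N\sqrt{A_1(p)})$ is asymptotically standard normal by Lyapunov's theorem. After division by $N\sqrt{A_1(p)}$, the extremes in \eqref{event} and their Gaussian versions equal the same deterministic numbers $x_n^*,y_n^*$ up to $o_\PP(1)$. Both rectangle probabilities therefore equal $\PP(x_n^*\le\mathcal N(0,1)\le y_n^*)+o(1)$, uniformly in $x$ and $y$. \qed

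\subsection{Proof of Theorem \ref{thm2}}

Hadamard's inequality gives $V_\pi\ge V_{\mathbf 0}$, and $\mathbf 0\in\cP$. By Theorem \ref{thm1} with $M=1$,
\[
\PP(\log V_\pi\ge s_{\mathbf 0}\text{ for all }\pi\in\cP)=\PP(\log V_{\mathbf 0}\ge s_{\mathbf 0})\to\tfrac12 .
\]
Put $b_N=N\{\psi_0(N/2)-\psi_0((N-1)/2)\}$, so that $b_N\to1$. Merging a pair $\{a,b\}$ adds $(b_N-\vartheta g_{\{a,b\}})/N$ to $s_\pi+G_\pi$. The law of large numbers yields
\[
\min_{\pi\in\cP}(s_\pi+G_\pi)=s_{\mathbf 0}+G_{\mathbf 0}-\frac rN\big(\kappa_0+o_\PP(1)\big),\qquad\kappa_0=\E(\sqrt2\,g_{\{1,2\}}-1)_+>0 .
\]
Moreover $\sigma_{\mathbf 0}^2=\sum_{j=1}^p\{\psi_1((n-j)/2)-\psi_1((n-1)/2)\}\le Cp^2/N^2$. Consequently
\[
\limsup_{n\to\infty}\PP(s_\pi+G_\pi\ge s_{\mathbf 0}\text{ for all }\pi\in\cP)\le\PP\big(\mathcal N(0,1)\ge\kappa_0\gamma/C\big)<\tfrac12 .
\]
Both events correspond to the same rectangle, which proves the theorem. \qed

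\subsection{Proof of Theorem \ref{thm3}}

The partitions are admissible for $c=1/2$, and $\log M\le p\log q$. We have
\[
\log\hat V=\log V_{\mathbf 0}+N^{-1}\max_\pi(K_{\mathbf 0}-K_\pi).
\]
Since $k\to\infty$ and $k/n\to0$,
\begin{equation}\label{varH}
\Var(K^G_\pi-K^G_{\mathbf 0})=N^2(\sigma^2_{\mathbf 0}-\sigma_n^2)=N^2q\{A_1(k)-kA_1(1)\}=(1+o(1))\,pk .
\end{equation}
Also $N^2\sigma_{\mathbf 0}^2\ge\vartheta^2\binom p2\ge p(p-1)$, so $\sigma_n/\sigma_{\mathbf 0}\to1$.

On $\Omega$ we have $\|\nabla f_{\mathbf 0\pi}\|_2\le C\sqrt N\|\Psi_\pi-\Psi_{\mathbf 0}\|_2$. The right-hand side is a $C$-Lipschitz function of $Z$ with second moment $O(pk)$. By \eqref{pisier}, a union bound and \eqref{reg},
\[
\Var\max_\pi(K_{\mathbf 0}-K_\pi)\le C\,\E\max_\pi\|\nabla f_{\mathbf 0\pi}\|_2^2+C\le C(pk+m)=o(p^2).
\]
The asymptotic normality thus follows from Theorem \ref{thm1} applied to $\{\mathbf 0\}$.

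The error in \eqref{emax} is $O(\sqrt\ell\,p\log q)=o(p\sqrt{k\log q})$. By the symmetry of $K^G$ it remains to prove
\[
\E\max_\pi(K^G_\pi-K^G_{\mathbf 0})=(1+o(1))\,pu,\qquad u=\sqrt{2k\log q}.
\]
The upper bound follows from \eqref{varH}. For the lower bound, Jensen's inequality lets us discard all $g_A$ with $|A|>2$. Put $y_B=\binom k2^{-1/2}\sum_{\{a,b\}\subset B}g_{\{a,b\}}$. By \eqref{theta} it suffices to show that
\begin{equation}\label{low}
\E\max_\pi\sum_{B\in\pi}y_B\ge(1-o(1))\,qu .
\end{equation}
We combine the second moment method with concentration, an idea due to Frieze (1990).

Label the blocks, so that there are $p!/(k!)^q=q^{p+o(p)}$ partitions. Let $T$ count those with $y_B\ge u$ for all blocks. Each has this property with probability $q^{-p+o(p)}$, so $\E T=q^{o(p)}$.

Fix $\varepsilon\in(0,1/2)$. For $B\in\pi$ and $B'\in\rho$ put $x_{BB'}=|B\cap B'|/k$, and note that $\Cov(y_B,y_{B'})\le x_{BB'}^2$. Let $t$ be the number of variables in cells with $x_{BB'}\ge\varepsilon$. Set $\theta_B=\theta'_{B'}=1/(1+x_{BB'}^2)$ if $x_{BB'}>1/2$, and give all other blocks the weight $1$. Markov's inequality for $\exp\{u(\sum\theta_By_B+\sum\theta'_{B'}y_{B'})\}$ bounds the probability that both partitions are counted by
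\[
\exp\Big\{-qu^2+\frac{u^2}2\Big(\sum_B(1-\theta_B)^2+\sum_{B'}(1-\theta'_{B'})^2+2\sum_{B,B'}\theta_B\theta'_{B'}x_{BB'}^2\Big)\Big\}.
\]
A cell with $x>1/2$ contributes $2x^2/(1+x^2)\le x$ to the inner bracket. Any other cell contributes at most $2x^2$, which is at most $x$, and at most $2\varepsilon x$ if $x<\varepsilon$. So the probability is at most $q^{-2p+t+2\varepsilon p}$.

Given $\pi$ and $t$, a partition $\rho$ is specified by the labels of the at most $1/\varepsilon$ large cells in each block of $\pi$, the $t$ variables in these cells, their labels, and the labels of the other variables. The number of choices is at most
\[
(q+1)^{q/\varepsilon}\,2^p\,\varepsilon^{-p}\,q^{p-t}=q^{p-t+o(p)}.
\]
Hence $\E T^2\le q^{2\varepsilon p+o(p)}$ for every $\varepsilon$, and $\PP(T>0)\ge(\E T)^2/\E T^2\ge e^{-o(qu^2)}$.

The maximum in \eqref{low} is a $\sqrt q$-Lipschitz function of the $g_{\{a,b\}}$. By Gaussian concentration it exceeds its mean by $\varepsilon qu$ with probability at most $e^{-\varepsilon^2qu^2/2}$. Since it is at least $qu$ on $\{T>0\}$, \eqref{low} follows. \qed

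\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162.
\item Bao, Z., Hu, J., Xu, X. and Zhang, X. (2022). Spectral statistics of sample block correlation matrices. arXiv:2207.06107.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\item Dette, H. and D\"ornemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. \emph{J. Multivariate Anal.} 178. Numbering as in arXiv:1905.10354.
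\item D\"ornemann, N. (2022). Likelihood ratio tests under model misspecification in high dimensions. arXiv:2203.05423.
\item Dumitriu, I. and Paquette, E. (2014). Spectra of overlapping Wishart matrices and the Gaussian free field. arXiv:1410.7268.
\item Frieze, A. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81.
\item Hu, M. and Qi, Y. (2022). Limiting distributions of the likelihood ratio test statistics for independence of normal random vectors. arXiv:2207.10191.
\item Jiang, T. and Qi, Y. (2015). Likelihood ratio tests for high-dimensional normal distributions. \emph{Scand. J. Stat.} 42.
\item Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. \emph{Ann. Statist.} 41.
\item Li, W., Li, Z. and Yao, J. (2018). Joint CLT for eigenvalue statistics from several dependent large dimensional sample covariance matrices with application. arXiv:1801.06634.
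\item Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.
\item Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
\item Qi, Y., Wang, F. and Zhang, L. (2019). Limiting distributions of likelihood ratio test for independence of components for high-dimensional normal vectors. \emph{Ann. Inst. Statist. Math.} 71.
\item Wilks, S. S. (1935). On the independence of $k$ sets of normally distributed statistical variables. \emph{Econometrica} 3.
\item Zhao, H. (2026). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.
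\end{list}
\end{small}
\end{document}
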